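# Solving a system of linear inequalities with polynomially many evaluations of its residual

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system $Ax\le b$ of $m$ inequalities in $n$ unknowns, with arbitrary real coefficients, is assumed to be accessible only through exact values of $\varphi(x)=\frac12\|(Ax-b)_+\|^2$. We construct a deterministic method that finds an exact solution, or establishes that none exists, after $O(mn^2\Lambda)$ evaluations, where $\Lambda=\min\{m,\,n\log(m+1)\}+\log(2n)$. The bound involves no condition number, bit length or starting neighbourhood. Only evaluations are counted, and the work between them is not polynomially bounded. Polynomial bounds are also proved for minimizing $\varphi$ within a factor $1+\varepsilon$, and for exact linear programming over the hidden constraints when a strict lower bound on the objective is given. Every deterministic method for solving the system needs more than $m/2-2$ evaluations, even with derivatives.

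**Keywords:** system of linear inequalities, linear programming, oracle complexity, piecewise quadratic function, finite termination

## 1. Introduction

We study the system

$$Ax-b\le 0_m, \tag{1}$$

where $A=\{a_{ij}\}$ is a real $m\times n$ matrix and $b\in\mathbb R^m$. The task is to find a point of

$$X=\{x\in\mathbb R^n \mid Ax-b\le 0_m\} \tag{2}$$

or to establish that $X$ is empty. The points of $X$ are the zeros of the convex function

$$\varphi(x)=\tfrac12\|(Ax-b)_+\|^2. \tag{3}$$

Its minimum $\varphi^*$ is always attained, and its minimizers are called pseudo-solutions of (1).

Finite methods based on (3) and related functions were given by Han (1980), Mangasarian (2002) and Tretyakov (2010). Evtushenko, Szkatuła and Tretyakov (2021) combine gradient descent on $\varphi$ with projections. Their method finishes in $O(m^3n^3)$ operations once it is close enough to a pseudo-solution. The required distance is unknown, and the number of gradient steps needed to get there depends on the data.

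This raises the question whether evaluations of $\varphi$ can lead to an exact solution in a number of steps polynomial in $m$ and $n$ alone. We consider it in the oracle model of Nemirovsky and Yudin (1983). A *method* knows $m$ and $n$, but not $A$ or $b$. It chooses each trial point as a function of the previous answers and receives the exact value of $\varphi$ there. Its cost is the number of trial points.

Known polynomial bounds in related models contain a further parameter. The ellipsoid method depends on the bit length (Grötschel, Lovász and Schrijver, 1988), and for real data its cost is unbounded at fixed $m,n$ (Traub and Woźniakowski, 1982). The bit length also enters the results of Bei, Chen and Zhang (2015), whose oracle names a violated constraint. Dadush, Végh and Zambelli (2022) obtain exact solutions from a separation oracle at a cost involving a condition number. The method of Protasov (1996), which uses function values only, and that of Lin and Zhang (2026), for functions with unknown smooth pieces, produce approximate minimizers.

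If gradients are available, an exponential bound independent of the data is elementary. The surrogate constraint (cf. Yang and Murty, 1992)

$$2\varphi(x)+\langle\varphi'(x),y-x\rangle=\langle (Ax-b)_+,Ay-b\rangle\le0$$

holds for all $y\in X$. For $x\notin X$ it excludes every $y$ that violates the same rows as $x$. A method that respects all these constraints therefore meets each set of violated rows at most once. To our knowledge, no bound polynomial in $m$ and $n$ was known, even with derivatives.

Put

$$\Lambda=\min\{m,\;n\log(m+1)\}+\log(2n).$$

We prove that $O(mn^2\Lambda)$ values of $\varphi$ suffice to solve (1) exactly, for all real $A$ and $b$ (Theorem 2). This is $O(m^2n^2)$ when $m\ge n$. For fixed $n$ it is $O(m\log m)$, which is optimal for deterministic methods up to the logarithm (Theorem 5). Theorem 3 treats pseudo-solutions with a prescribed relative error. Theorem 4 treats linear programming when a strict lower bound on the objective is given.

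Our methods handle exponentially many objects between evaluations. They are results on information, and they do not give the arithmetic bound asked for in the ninth problem of Smale (1998).

The method maintains weighted hypotheses, each consisting of an algebraic variety of possible data and a cone of possible solutions. If the quadratic piece of $\varphi$ at a trial point varies on the variety, the answer lowers the dimension of the variety. Otherwise the piece is known, and so is its surrogate constraint. We choose the trial point so that this constraint excludes entire cones of substantial total weight.

Several ingredients are borrowed. The weights follow Littlestone and Warmuth (1994). Dimension counting is familiar from parameter identification (Sontag, 2002). The trial point uses the radial isotropic position of Tyler (1987) and Forster (2002), which was applied to point location by Kane, Lovett and Moran (2018) and Hopkins et al. (2020).

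Section 2 introduces the hypotheses, and Section 3 describes the choice of the trial point. Section 4 contains the algorithms and the main theorems. Lower bounds and open questions are in Section 5.

## 2. Definitions and theoretical results

Let $d=n+2$ and $p=m(n+1)$. Points of $\mathbb R^d$ are written $z=(x,s,t)$, with coordinates $x(z),s(z),t(z)$. The coordinate $s$ makes (1) homogeneous. The coordinate $t$ is a trial value for the residual norm and is needed only for pseudo-solutions.

For data $\theta=(A,b)\in\mathbb C^p$ and $J\subseteq\{1,\dots,m\}$, define

$$r_i(z)=\sum_{j=1}^n a_{ij}x_j-b_is,\qquad Q_J^\theta(z,y)=\sum_{i\in J}r_i(z)r_i(y).$$

The actual, real, data are denoted by $\theta^*$. For these data let

$$\psi(z)=\|(Ax-sb)_+\|,\qquad J(z)=\{i\mid r_i(z)>0\},\qquad \psi^*=\sqrt{2\varphi^*}.$$

If $s>0$, then $\psi(z)=s\sqrt{2\varphi(x/s)}$, so $\psi(z)$ costs one evaluation.

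**Lemma 1** *For all $z,y\in\mathbb R^d$, the form $Q=Q^{\theta^*}_{J(z)}$ satisfies*

$$Q(z,z)=\psi(z)^2,\qquad Q(z,y)\le\psi(z)\psi(y). \tag{4}$$

**Proof.** The equality is immediate. Also $Q(z,y)\le\sum_i r_i(z)_+r_i(y)_+$, and the Cauchy–Schwarz inequality applies. ∎

**Lemma 2** *There is a collection $\mathcal C$, depending only on $m,n$, of families of subsets of $\{1,\dots,m\}$ with the following properties. For every real system, some $\mathcal F\in\mathcal C$ contains all sets $J(z)$ with $s(z)>0$. Each family has at most $N$ members, where*

$$\log N=O(\Lambda),\qquad \log|\mathcal C|=O(mn\Lambda).$$

**Proof.** If $m\le n\log(m+1)$, take the single family of all subsets.

Otherwise take all families $\{J(x,1,0)\mid x\in\mathbb R^n\}$ arising from real systems. We use the fact that $k$ real polynomials of degree at most $D$ in $q$ variables have at most $(CkD)^q$ sign vectors in $\{-,0,+\}^k$, with $C$ an absolute constant (Pollack and Roy, 1993). It gives $N\le(Cm)^n$.

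Consider the matrix with rows $(a_{i1},\dots,a_{in},-b_i)$ and $(0,\dots,0,1)$. The signs of its minors determine its oriented matroid, hence the sign vectors in its column space (Björner et al., 1999, Chapter 3), and hence the family. There are at most $(m+2)^{n+1}$ minors, each of degree at most $n+1$ in $p$ variables. Therefore $\log|\mathcal C|=O(mn^2\log(m+1))$. ∎

Fix $\varepsilon\in(0,1]$ and set

$$\delta=\frac1{8Nd^2},\qquad \eta=\frac{\varepsilon\delta}{96d}.$$

For a real positive semidefinite form $Q$ on a subspace $W\subseteq\mathbb R^d$, define the seminorm

$$\|y\|_Q=\big(Q(y,y)+t(y)^2\big)^{1/2}.$$

A set $\sigma\subseteq W$ is *narrow* for $Q$ if this seminorm vanishes on $\sigma$, or if it is positive on $\sigma$ and

$$\left\|\frac y{\|y\|_Q}-\frac{y'}{\|y'\|_Q}\right\|_Q\le\eta\qquad\text{for all }y,y'\in\sigma. \tag{5}$$

**Lemma 3** *There are $O(d^3/\eta)$ linear hyperplanes in $W$ such that every connected component of the complement of their union is narrow for $Q$.*

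**Proof.** We may assume that the seminorm is nonzero. Write $\|y\|_Q^2=\sum_i u_i(y)^2$ with linearly independent linear forms $u_i$, and let $M=\lceil d/\eta\rceil$. Take the hyperplanes $u_i=0$ and $Mu_j=ku_i$, where $i\ne j$ and $k$ is an integer with $|k|\le M$.

On a component, the index $i$ of the largest $|u_i|$ and the sign of $u_i$ are fixed. Each ratio $u_j/|u_i|$ varies by at most $1/M$. Thus the vectors $u(y)/|u_i(y)|$ have length at least one and mutual distances at most $\eta$. Projection onto the unit ball is nonexpansive, which gives (5). ∎

A *cell* is a nonempty subset of $\{s>0\}$ defined by finitely many homogeneous linear equations and strict homogeneous linear inequalities. A cell is open in its linear span.

A *hypothesis* is a triple $h=(\mathcal F,V,\sigma)$, where $\mathcal F\in\mathcal C$, $V\subseteq\mathbb C^p$ is an irreducible algebraic variety, and $\sigma$ is a cell. It is *correct for a point $y$* if $\mathcal F$ contains all $J(z)$ with $s(z)>0$, $\theta^*\in V$, and $y\in\sigma$.

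Let $U\subseteq\mathbb R^d$ be a subspace. A set $J\in\mathcal F$ is *determined on $(V,U)$* if the restriction of $Q_J^\theta$ to $U$ is the same for all $\theta\in V$. The real positive semidefinite forms among these common restrictions are the *known forms of $h$ on $U$*. There are at most $N$ of them.

The hypothesis is *prepared* if $\sigma$ is narrow for every known form of $h$ on $\operatorname{span}\sigma$.

**Lemma 4**

*(a) There is a number $P$, with $\log P=O\big(n(\Lambda+\log(1/\varepsilon))\big)$, such that the cell of any hypothesis $(\mathcal F,V,\sigma)$ is a union of at most $P$ cells $\sigma'$ for which $(\mathcal F,V,\sigma')$ is prepared.*

*(b) Consider a sequence of hypotheses with the same $\mathcal F$, in which $V$ and $\sigma$ decrease by inclusion. The family of sets determined on $(V,\operatorname{span}\sigma)$ changes at most $m$ times.*

**Proof.** (a) Apply Lemma 3 to all known forms on $\operatorname{span}\sigma$. This gives at most $H=O(Nd^3/\eta)$ hyperplanes. The parts into which they cut $\sigma$ have the same span as $\sigma$ and give prepared hypotheses. The nonempty intersections of $\sigma$ with the hyperplanes have smaller dimension, and we treat them recursively, with their own known forms.

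The largest number $P_k$ of cells obtained from a cell of dimension at most $k$ satisfies

$$P_0=0,\qquad P_k\le(2H)^k+HP_{k-1}.$$

Hence $P=(3H)^d$ suffices.

(b) Determined sets remain determined. The form $Q_J^\theta$ is linear in the indicator vector of $J$. Thus a set whose indicator lies in the span of the indicators of determined sets is already determined. Each change therefore increases the dimension of this subspace of $\mathbb R^m$. ∎

Hypotheses will carry positive weights. To *prepare* a hypothesis means to leave it unchanged if it is prepared, and otherwise to replace it by those from Lemma 4(a), dividing its weight equally among them.

## 3. Special choice of the trial point

The first half of the next proof is the known construction of radial isotropic position. See Böröczky et al. (2015) for general measures.

**Lemma 5** *Let $\nu$ be a Borel probability measure on $\mathbb R^d\setminus\{0\}$. There are a nonzero subspace $U$, a Euclidean norm $|\cdot|$ on $U$, and an open ball $B\subset U$ of radius $1/(2d)$, on which $|z|\le2$, such that:*

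*(a) $\nu(U)\ge1/d$, and $U$ lies in every subspace of measure one.*

*(b) If $z\in B$ and $g$ is a nonzero linear functional on $U$ with $g(z)\ge0$, then*

$$\nu\Big\{y\in U\ \Big|\ g(y)\ge\frac{|g|\,|y|}{8d}\Big\}\ge\frac1{8d}, \tag{6}$$

*where $|g|$ is the dual norm.*

*(c) A linear functional that is positive $\nu$-almost everywhere is positive on $B$.*

**Proof.** Among the nonzero subspaces with $\nu(U)\ge(\dim U)/d$, choose one of least dimension $k$. Minimality gives (a). The conditional measure $\nu'$ on $U$ satisfies

$$\nu'(U')<\frac{\dim U'}k\qquad\text{for all subspaces }\{0\}\ne U'\subsetneq U. \tag{7}$$

Identify $U$ with $\mathbb R^k$. For symmetric $S$ of trace zero, put

$$F(S)=\int\ln\frac{\langle e^Sy,y\rangle}{\langle y,y\rangle}\,d\nu'(y).$$

This function is continuous, $F(0)=0$, and $F(\tau S)$ is convex in $\tau$. Let $S\neq0$ have eigenvalues $\mu_1\le\dots\le\mu_k$, and let $E_j$ be spanned by its first $j$ eigenvectors. By bounded convergence and (7),

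$$\lim_{\tau\to\infty}\frac{F(\tau S)}\tau=\mu_k-\sum_{j<k}(\mu_{j+1}-\mu_j)\nu'(E_j)>\mu_k-\sum_{j<k}(\mu_{j+1}-\mu_j)\frac jk=0.$$

By convexity along rays and compactness of the unit sphere, $F$ is positive outside a bounded set. It therefore has a minimizer $S_0$.

Put $|y|^2=\langle e^{S_0}y,y\rangle$. The matrices $e^S$ are exactly the positive definite matrices of determinant one. In coordinates orthonormal for the new norm, the optimality condition thus reads

$$\int\frac{yy^T}{|y|^2}\,d\nu'(y)=\frac1kI. \tag{8}$$

Let $B$ have centre $\int y/|y|\,d\nu'$. For (b), normalize $|g|=1$ and put $\xi(y)=g(y)/|y|\in[-1,1]$. From (8) and $g(z)\ge0$ we obtain

$$\int|\xi|\,d\nu'\ge\int\xi^2\,d\nu'=\frac1k,\qquad \int\xi\,d\nu'\ge-\frac1{2k}.$$

Hence $\int\xi_+\,d\nu'\ge1/(4k)$, and so $\nu'\{\xi\ge1/(8k)\}\ge1/(8k)$. Multiplication by $\nu(U)\ge k/d$ proves (6).

Finally, if $f>0$ almost everywhere and $f(z)\le0$ for some $z\in B$, then (b) fails for $g=-f|_U$. This proves (c). ∎

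Now consider a finite nonempty list of prepared hypotheses, with weights $w_h$ and total weight $w$. For each $h=(\mathcal F,V,\sigma)$, let $\nu_h$ be a probability measure on $\sigma$ that has a density with respect to Lebesgue measure on $\operatorname{span}\sigma$. Apply Lemma 5 to

$$\nu=\frac1w\sum_h w_h\nu_h.$$

Call a form on $U$ *heavy* if it is a known form of hypotheses of total weight at least $w/2$. There are at most $2N$ heavy forms. A *trial point* for the list is a point $z\in B$ such that:

- **(T1)** For each hypothesis and each $J\in\mathcal F$ not determined on $(V,U)$, the polynomial $\theta\mapsto Q_J^\theta(z,z)$ is nonconstant on $V$.
- **(T2)** Distinct known forms on $U$, taken over the whole list, have distinct values at $(z,z)$.
- **(T3)** $\|z\|_Q\,|y|\ge\delta\|y\|_Q$ for every heavy $Q$ and all $y\in U$.

Such a point exists. Conditions (T1) and (T2) hold outside the zero sets of finitely many nonzero quadratic polynomials, hence almost everywhere. Condition (T3) holds for $Q$ outside the slab $|\langle e_Q,z\rangle|<\delta$, where $e_Q$ is a leading unit eigenvector of $\|\cdot\|_Q^2$ in the Euclidean structure of Lemma 5. Comparing $B$ with an inscribed double cone shows that one slab covers at most the fraction $2d^2\delta$ of its volume. Together the slabs cover at most half of $B$.

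Suppose that $t(z)\ge0$, and let $v>(1+\varepsilon)t(z)$. By (T2), at most one known form $Q$ on $U$ satisfies $Q(z,z)=v^2$. If it exists, we call it the *matching form* and put

$$g(y)=\frac{Q(z,y)}v-t(y),\qquad y\in U. \tag{9}$$

A hypothesis *fails* if none of its known forms on $U$ is matching, or if $\sigma\subset U$ and $g>0$ throughout $\sigma$.

**Lemma 6** *For every such $v$, the failing hypotheses have total weight at least $w/(8d)$.*

**Proof.** If there is no heavy matching form, more than half of the weight fails. Suppose that the matching form $Q$ is heavy. Then

$$2|g|\ge g(z)=v-t(z)\ge\frac\varepsilon3\big(v+t(z)\big)\ge\frac\varepsilon3\|z\|_Q>0.$$

Let $E$ be the set in (6). For nonzero $y\in E$ we have $g(y)>0$ and, by (T3),

$$g(y)\ge\frac{\varepsilon}{48d}\|z\|_Q|y|\ge2\eta\|y\|_Q. \tag{10}$$

The Cauchy–Schwarz inequality gives

$$|g(y)|\le\sqrt2\,\|y\|_Q\qquad\text{for all }y\in U. \tag{11}$$

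We claim that every $h$ with $\nu_h(E)>0$ fails. Since $\nu_h$ has a density, its cell $\sigma$ lies in $U$. We may assume that $Q$ is a known form of $h$ on $U$. Its restriction is then a known form on $\operatorname{span}\sigma$, so $\sigma$ is narrow for it.

Choose $y\in\sigma\cap E$. By (11), $\|y\|_Q>0$. For every $y'\in\sigma$, relations (5), (10) and (11) give

$$g(y')/\|y'\|_Q\ge2\eta-\sqrt2\,\eta>0.$$

This proves the claim. The hypotheses in question have total weight at least $w\,\nu(E)\ge w/(8d)$. ∎

## 4. Algorithms for finding solutions and approximate pseudo-solutions of (1)

We use Bézout's inequality in the following form (Heintz, 1983). If $V$ is irreducible and $f$ is a polynomial of degree at most two that is nonconstant on $V$, then the irreducible components $V'$ of $V\cap\{f=0\}$ satisfy

$$\dim V'<\dim V,\qquad\sum\deg V'\le2\deg V. \tag{12}$$

The input of the basic algorithm is $\varepsilon\in(0,1]$ and an initial cell of one of two kinds:

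$$\sigma^0=\{s>0,\ t=0\},\qquad\sigma^\ell=\{t>\ell s>0\}\quad(\ell>0).$$

Its number of steps is limited by

$$T=1+\Big\lceil16d\,\ln\big(|\mathcal C|\,(32dN)^p\,P^{m+1}\big)\Big\rceil=O\big(mn^2(\Lambda+\log(1/\varepsilon))\big). \tag{13}$$

**Algorithm 1**

**Initialization Step:** For each $\mathcal F\in\mathcal C$, form the hypothesis with $V=\mathbb C^p$ and the initial cell. Give it weight $1/|\mathcal C|$ and prepare it.

**Main Recursive Step:** For each $h=(\mathcal F,V,\sigma)$ put $\lambda_h=\inf_\sigma t/s$. Choose $\nu_h$ as in Section 3, concentrated on

$$\{y\in\sigma\mid t(y)/s(y)\le(1+\varepsilon)\lambda_h\}. \tag{14}$$

Choose a trial point $z$ and evaluate $v=\psi(z)$.

**(A)** If $v\le(1+\varepsilon)t(z)$, delete all hypotheses with $(1+\varepsilon)\lambda_h\ge t(z)/s(z)$.

**(B)** Otherwise, take every hypothesis $h$, every $J\in\mathcal F$ not determined on $(V,U)$, and every irreducible component $V'$ of $\{\theta\in V\mid Q_J^\theta(z,z)=v^2\}$. Form the *descendant* $(\mathcal F,V',\sigma)$ with weight

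$$\frac{w_h}{32dN}\cdot\frac{\deg V'}{\deg V}. \tag{15}$$

Delete the old hypotheses that fail. Prepare the descendants and add them to the list.

**Checking Step:** Stop if the list is empty or $T$ steps have been made. Otherwise repeat the Main Recursive Step.

The algorithm is well defined. The set (14) has nonempty interior in $\operatorname{span}\sigma$, because either $t=0$ on $\sigma$ or $\lambda_h\ge\ell>0$. Lemma 5 gives $s(z)>0$. It also gives $t(z)=0$ for the initial cell $\sigma^0$, and $t(z)>0$ for $\sigma^\ell$.

A step of type (B) is *faithful* if the matching form exists and equals the restriction of $Q^{\theta^*}_{J(z)}$ to $U$. The method need not know which steps are faithful. A step *removes* a point $y$ of the initial cell in either of two cases:

- it is of type (A), and $t(z)/s(z)\le(1+\varepsilon)\,t(y)/s(y)$;
- it is a faithful step of type (B), $y\in U$, and $g(y)>0$.

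In a faithful step, (4) gives $g\le\psi-t$ on $U$. Consequently,

$$\text{a point with }\psi(y)\le t(y)\text{ is never removed by a step of type (B).} \tag{16}$$

**Lemma 7** *Let $h$ be correct for $y$, and consider a step that does not remove $y$. Then $h$ is retained, or it has a descendant correct for $y$.*

**Proof.** In case (A), $h$ is retained because $\lambda_h\le t(y)/s(y)$.

In case (B), put $J=J(z)\in\mathcal F$, so that $Q_J^{\theta^*}(z,z)=v^2$. If $J$ is not determined on $(V,U)$, one of the components $V'$ contains $\theta^*$. If $J$ is determined, the restriction of $Q_J^{\theta^*}$ to $U$ is a known form of $h$ and is matching. The step is then faithful, and failure of $h$ would mean that $y$ is removed. ∎

**Theorem 1** *Every point of the initial cell is removed by some step of Algorithm 1.*

**Proof.** We first show that each step multiplies the total weight by at most $1-1/(16d)$.

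In case (B), Lemma 6 deletes at least $w/(8d)$. By (T1), (12) and (15), the descendants add at most $w/(16d)$.

In case (A), consider $f(y)=t(y)-s(y)t(z)/s(z)$, which vanishes at $z$. We have $\nu\{f\ge0\}\ge1/(8d)$, by Lemma 5(a) if $f|_U=0$ and by Lemma 5(b) otherwise. By (14), every hypothesis with $\nu_h\{f\ge0\}>0$ is deleted.

Now suppose that a point $y$ is never removed. By Lemmas 2 and 7, we can follow a hypothesis correct for $y$ through all $T$ steps. When it is deleted, we pass to a correct descendant. When it is split by preparation, we choose a cell containing $y$.

By (12), we pass to a descendant at most $p$ times. A descendant is split only if it has more determined sets on the span of its cell than its parent. By Lemma 4(b), there are thus at most $m+1$ splittings, including the initial one. The degree ratios in (15) telescope to a number at least one. The final weight of our hypothesis is therefore at least

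$$|\mathcal C|^{-1}(32dN)^{-p}P^{-(m+1)}.$$

But the final total weight is at most $e^{-T/(16d)}$, which is smaller by (13). ∎

The main result follows.

**Theorem 2** *For arbitrary real $A$ and $b$, run Algorithm 1 with $\varepsilon=1$ and the cell $\sigma^0$. If $X\ne\varnothing$, one of the points at which $\varphi$ is evaluated belongs to $X$. Thus $O(mn^2\Lambda)$ exact values of $\varphi$ suffice to find a solution of (1) or to establish that none exists.*

**Proof.** Let $x^*\in X$. By Theorem 1 and (16), the point $(x^*,1,0)$ is removed by a step of type (A). At that step $\psi(z)\le2t(z)=0$, so $x(z)/s(z)\in X$. ∎

An unsuccessful run also gives a quantitative bound on the inconsistency.

**Lemma 8** *If the run in Theorem 2 finds no solution, then $n+1$ further evaluations yield a number $\ell$ with $0<\ell<\psi^*$.*

**Proof.** All steps were of type (B). Mark the objects of step $k$ by the index $k$, and put $x^{(k)}=x(z_k)/s(z_k)$. Evaluate $\varphi$ at the vertices of a simplex containing all points $x^{(k)}\pm e_j$, where $e_j$ are the coordinate vectors. By convexity, this gives an upper bound $\Psi$ for $\sqrt{2\varphi}$ on the simplex.

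Consider the linear functional

$$G_k(y)=Q^{\theta^*}_{J(z_k)}(z_k,y)/v_k$$

on $\mathbb R^d$. It does not involve $t$. By (4), $G_k\le\psi$, with equality at $(x^{(k)},1,0)$. Comparing its values there and at $(x^{(k)}\pm e_j,1,0)$ shows that its $x$-coefficients are at most $\Psi$ in absolute value. All its coefficients are therefore bounded in absolute value by the known number

$$L=\Psi\big(1+\max_k\|x^{(k)}\|_1\big).$$

Let $\pi_k$ be the standard orthogonal projection onto $U_k$. For each step having a matching form, define the known function

$$f_k(y)=g_k(\pi_ky)-L\|y-\pi_ky\|_1.$$

If the step is faithful, then $g_k=G_k$ on $U_k\subseteq\{t=0\}$. Hence $f_k\le G_k\le\psi$.

For a nonempty set $I$ of steps having matching forms, put $f_I(x)=\max_{k\in I}f_k(x,1,0)$. This function is affine on each of finitely many closed polyhedra covering $\mathbb R^n$. If it is positive everywhere, it therefore has a positive minimum.

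By Theorem 1, $f_I$ is positive everywhere when $I$ is the set of faithful steps. For this $I$ we also have $\min f_I\le\psi^*$. It suffices to let $2\ell$ be the least value of $\min f_I$ over all sets $I$ for which $f_I$ is positive everywhere. ∎

**Algorithm 2**

**Initialization Step:** Perform the run of Theorem 2. Stop if it finds a solution. Otherwise obtain $\ell$ from Lemma 8.

**Main Step:** Run Algorithm 1 with the cell $\sigma^\ell$ and with $\varepsilon/15$ in place of $\varepsilon$.

**Checking Step:** Return the evaluated point with the least value of $\varphi$.

**Theorem 3** *For arbitrary real $A,b$ and $\varepsilon\in(0,1]$, Algorithm 2 returns a point $x$ with*

$$\varphi(x)\le(1+\varepsilon)\varphi^*$$

*after $O\big(mn^2(\Lambda+\log(1/\varepsilon))\big)$ exact evaluations of $\varphi$.*

**Proof.** The count follows from (13), which does not involve $\ell$. The case $\varphi^*=0$ is Theorem 2.

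Otherwise let $x^*$ be a pseudo-solution. Then $(x^*,1,\psi^*)\in\sigma^\ell$. By Theorem 1 and (16), this point is removed by a step of type (A). At that step

$$\psi(z)/s(z)\le(1+\varepsilon/15)^2\psi^*.$$

It remains to square this inequality and use $(1+\varepsilon/15)^4\le1+\varepsilon$. ∎

A known linear objective can be minimized exactly over the hidden constraints.

**Theorem 4** *Suppose that $X\ne\varnothing$, and that $c\in\mathbb R^n$ and $\gamma_0\in\mathbb R$ are given with $\langle c,x\rangle>\gamma_0$ on $X$. An exact minimizer of $\langle c,x\rangle$ on $X$ can be found with $O(m^3n^5\Lambda^2)$ exact evaluations of $\varphi$.***Proof.** Let $x^*$ be optimal, with value $\gamma^*$, and put $y^*=(x^*,1,0)$.

To *test* a number $\gamma$, append the inequality $\langle c,x\rangle\le\gamma$ to (1). The new residual function is $\varphi(x)+\frac12(\langle c,x\rangle-\gamma)_+^2$, so Theorem 2 and Lemma 8 apply. If $\gamma\ge\gamma^*$, the test finds a point of $X$ with value at most $\gamma$. If $\gamma<\gamma^*$, it finds a number $\gamma'=\gamma+\ell\in(\gamma,\gamma^*)$, because the new residual norm at $x^*$ is $\gamma^*-\gamma$.

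Start from the initial list of Algorithm 1 for $\varepsilon=1$ and $\sigma^0$. Perform the following phase $p+1$ times, stopping early if the list for a new phase is empty.

1. For each hypothesis put $\gamma_h=\inf_\sigma\langle c,x\rangle/s$. The *candidates* are $\gamma_0$ and all $\gamma_h>\gamma_0$. By bisection among them, find and test the largest candidate $\gamma_1<\gamma^*$, obtaining $\gamma'\in(\gamma_1,\gamma^*)$. Also test the next candidate, if there is one.
2. Keep only the hypotheses with $\gamma_h\le\gamma_1$, and give them equal weights. Concentrate each $\nu_h$ on the part of its cell where $\langle c,x\rangle<\gamma's$. The cells themselves remain unchanged.
3. Perform steps of Algorithm 1 with these measures, putting the descendants aside, until all old hypotheses are deleted. The prepared descendants form the next list.

By Lemma 5(c), every trial point in item 3 satisfies $\langle c,x\rangle<\gamma's$. It is thus infeasible, and the step is of type (B). Let $K$ be the sum of the degrees of the varieties over the list. There are at most $K$ hypotheses, so by Lemma 6 item 3 takes at most $8d\ln K+1$ steps.

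If $\gamma^*$ is a candidate in some phase, item 1 finds an optimal point. Suppose that it never is. A hypothesis correct for $y^*$ has $\gamma_h\le\gamma^*$, hence $\gamma_h\le\gamma_1$, and survives item 2. By (16) and Lemma 7, its deletion in item 3 produces a correct descendant. Every list therefore contains a correct hypothesis. This is impossible, since the largest dimension of a variety decreases in each of the $p+1$ phases. The best feasible point found is consequently optimal.

By (12), the value of $K$ for the next list is at most $2NP(8d\ln K+1)K$. Initially $K\le|\mathcal C|P$. Induction gives $\log K=O(mn^2\Lambda)$ in all phases. There are $O(mn)$ phases, each with $O(1+\log K)$ tests, and a test costs $O(mn^2\Lambda)$ evaluations. ∎

The number $\gamma_0$ does not enter the bound, but it cannot simply be omitted. When minimizing $x$ subject to $-x\le\beta$, a method limited to a fixed number of evaluations receives only zeros for all sufficiently large $\beta$.

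## 5. Concluding remarks and appendix

Call an oracle *local* if its answer at $x$ depends only on the germ of the function at $x$. This includes oracles returning gradients and generalized Hessians.

**Theorem 5** *Let $n\ge1$. A deterministic method that solves all consistent systems (1) through a local oracle for $\varphi$ needs more than $m/2-2$ calls in the worst case.*

**Proof.** We use only one variable, and systems with

$$2\varphi(x)=\sum_i\omega_i(\beta_i-x)_+^2,\qquad\omega_i>0.$$

All of them are consistent. After $k$ calls, an adversary maintains a system with $2k+2$ rows that agrees with all answers. Its last two thresholds $\beta_i$ are distinct and exceed all previous trial points.

When a new point is proposed, append two rows with small weights and distinct thresholds exceeding all trial points, including the new one. Then perturb the preceding two rows so that the sum of the four polynomials $\omega_i(\beta_i-x)^2$ equals the old sum of two.

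This is possible by the implicit function theorem. For distinct $\beta,\beta'$, the polynomials $(\beta-x)^2$, $(\beta'-x)^2$ and $\beta-x$ span all quadratics. Thus the map from the parameters of two rows to their sum has a surjective derivative.

If the new weights are small enough, the perturbed thresholds still exceed all earlier trial points, and $\varphi$ is unchanged near those points. Answer the new call using the new system.

After $k$ calls, treat the output as one more proposed point. It violates a consistent system with $2k+4$ rows that agrees with all answers. If $2k+4\le m$, adding zero rows gives a system on which the method fails. ∎

Two examples show the role of the special form (3).

**Few parameters do not suffice to find a zero.** For $\beta\ge1$, let $f_\beta(x)$ equal $2-x$ for $x\le1$, $1/x$ on $[1,\beta]$, and $(3\beta-x)_+^2/(4\beta^3)$ for $x\ge\beta$. This function is convex and continuously differentiable, with zero set $[3\beta,\infty)$. A deterministic method making a bounded number of local calls receives the same answers for all large $\beta$. It cannot find a zero for all of them.

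**Few quadratic pieces do not suffice for exact minimization.** Let $\kappa=4^{-M}$ and $\beta\in\{4^{-1},\dots,4^{-M}\}$, and consider

$$\kappa(1-x)^2+3(x-\beta)_+^2-3(x-2\beta)_+^2+(x-3\beta)_+^2.$$

This continuously differentiable, strictly convex function has four pieces and its minimizer lies in $(\beta,2\beta)$. It equals $\kappa(1-x)^2$ for $x\le\beta$ and $\kappa(1-x)^2+x^2$ for $x\ge3\beta$. The intervals $[\beta,3\beta]$ are disjoint, so a local call can be answered to retain at least $(j-1)/2$ of any $j$ remaining values of $\beta$. Since $M$ is arbitrary, no bounded number of calls suffices.

The second example is not of the form (3). We leave open whether *exact* pseudo-solutions of inconsistent systems can be found with a number of evaluations polynomial in $m,n$. Theorem 3 gives any prescribed relative accuracy.

For fixed $m,n$, the method of Theorem 2 can be replaced by one with semialgebraic rules. By quantifier elimination and backward induction, the histories from which success can be forced in the remaining steps form semialgebraic sets. Semialgebraic choice (van den Dries, 1998, Chapter 6) then supplies the trial points and the output. Whether polynomially many evaluations can be combined with polynomial arithmetic work is a further question that we leave open.

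## References

Bei, X., Chen, N. and Zhang, S. (2015) Solving linear programming with constraints unknown. In: *Proceedings of ICALP 2015*, 129–142.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N. and Ziegler, G. M. (1999) *Oriented Matroids*, 2nd ed. Cambridge University Press.

Böröczky, K. J., Lutwak, E., Yang, D. and Zhang, G. (2015) Affine images of isotropic measures. *Journal of Differential Geometry*, **99**(3):407–442.

Dadush, D., Végh, L. A. and Zambelli, G. (2022) On finding exact solutions of linear programs in the oracle model. In: *Proceedings of SODA 2022*.

van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

Evtushenko, Y., Szkatuła, K. and Tretyakov, A. (2021) A locally polynomial method for solving a system of linear inequalities. *Control and Cybernetics*, **50**(2):301–314.

Forster, J. (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, **65**(4):612–625.

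Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han, S.-P. (1980) Least-squares solution of linear inequalities. Technical Report 2141, Mathematics Research Center, University of Wisconsin–Madison.

Heintz, J. (1983) Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, **24**(3):239–277.

Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2020) Point location and active learning: learning partitions almost optimally. In: *Proceedings of FOCS 2020*.

Kane, D., Lovett, S. and Moran, S. (2018) Generalized comparison trees for point-location problems. In: *Proceedings of ICALP 2018*.

Lin, Z. and Zhang, Z. (2026) Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680.

Littlestone, N. and Warmuth, M. K. (1994) The weighted majority algorithm. *Information and Computation*, **108**(2):212–261.

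Mangasarian, O. L. (2002) A finite Newton method for classification. *Optimization Methods and Software*, **17**:913–929.

Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pollack, R. and Roy, M.-F. (1993) On the number of cells defined by a set of polynomials. *Mathematika*, **40**(2):377–383.

Protasov, V. Yu. (1996) Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, **59**(1):69–74.

Smale, S. (1998) Mathematical problems for the next century. *The Mathematical Intelligencer*, **20**(2):7–15.

Sontag, E. D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, **12**:553–583.

Traub, J. F. and Woźniakowski, H. (1982) Complexity of linear programming. *Operations Research Letters*, **1**(2):59–62.

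Tretyakov, A. (2010) A finite-termination gradient projection method for solving systems of linear inequalities. *Russian Journal of Numerical Analysis and Mathematical Modelling*, **25**(3):279–288.

Tyler, D. E. (1987) A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, **15**(1):234–251.

Yang, K. and Murty, K. G. (1992) New iterative methods for linear inequalities. *Journal of Optimization Theory and Applications*, **72**:163–185.
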